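# A Direct Proof that the Convex Bayes Envelope Is Attainable in Competitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (P1) plays a finite stochastic game against an opponent (P2) whose behavior is unrestricted. Mannor and Shimkin (2003) showed that if each player can force a visit to a fixed state, then P1 can make his long-run average reward at least as large as the convex Bayes envelope (CBE) of the observed state-action frequencies. Their proof rests on a separate approachability theorem for stochastic games. This paper gives a short proof of the same result, including uniformity over P2's strategies, in which the only game-theoretic tool is the minimax theorem for matrices. P1 records the difference between target and realized frequencies, treats it as a payoff, and performs one step of discounted value iteration per stage. A telescoping sum bounds the second moment of this difference. The argument needs no average-reward values, projections, hitting-time estimates or switching intervals, and it also supplies a convergence rate.

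**Keywords:** Bayes envelope, Stochastic games, Regret minimization, Response-based approachability, Value iteration.

## 1 Introduction

Suppose that a player, P1, collects rewards in a Markovian system that is also influenced by a second player, P2, about whom nothing is assumed. P1 would like to earn more than the value of the game when P2's observed play permits it. In a repeated matrix game, he can asymptotically match the best reply to P2's empirical action frequencies (Hannan, 1957). Mannor and Shimkin (2003) found that the corresponding goal for stochastic games, the *empirical Bayes envelope* (EBE), can be out of reach. Their main theorem states that its lower convex hull, the CBE, is attainable whenever each player can force a visit to one fixed state. Our purpose is to give a simpler proof of that theorem.

The original proof verifies the hypothesis of an approachability theorem from Mannor and Shimkin (2000), and that theorem carries the difficulty. The method there follows Blackwell (1956). The average payoff is projected onto the target set, an average-reward stochastic game is solved in the resulting direction, and the solution is held fixed over an interval. The intervals must lengthen at a suitable pace.

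Most other approachability schemes for stochastic games also proceed in intervals. Shimkin and Shwartz (1993) switch strategies at the returns to a state that is recurrent under all strategies. Milman (2006) uses growing intervals together with a uniform convergence result for general stochastic games. Kamal (2010) treats ergodic games by a two-time-scale argument. Kalathil et al. (2014) do update at every stage, but for unichain games in which P2 sees P1's current action, and their analysis goes through differential inclusions. Yu et al. (2021) consider games that restart after each episode.

The work closest to our proof is the response-based algorithm of Bernstein and Shimkin (2015) for repeated matrix games. From it we take the idea of tracking target points that are generated by responding to an auxiliary minimax strategy of the opponent. Our other ingredients also have precedents. Value iteration for games is due to Shapley (1953), and adjusting a discount rate slowly during play goes back to Mertens and Neyman (1981). Combining discounted values of bounded span with a telescoping sum is familiar in average-reward learning (e.g., Wei et al., 2020). We use reachability through the ergodicity condition of Gaubert and Gunawardena (2004) and Akian et al. (2015).

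What we add is the observation that one step of value iteration per stage, applied to the tracking error itself, is enough to account for the state dynamics. No auxiliary stochastic game is then solved, or even needs to have a value. The complete argument consists of two short lemmas and a second-moment estimate, and it invokes no result from the papers above.

Section 2 sets out the model and derives the one consequence of reachability that we need. Section 3 states the theorem, describes the strategy and gives the proof. Section 4 closes with some open questions.

## 2 Model and Preliminaries

### 2.1 The Model

The state set $\mathcal S$ and the action sets $\mathcal A$ of P1 and $\mathcal B$ of P2 are finite. At stage $t=1,2,\ldots$ the players know the past and the current state $s_t$, and independently draw actions $a_t$ and $b_t$. P1 earns $r(s_t,a_t,b_t)$, and $s_{t+1}$ is drawn from $P(\cdot|s_t,a_t,b_t)$. Strategies may depend on the whole history. The sets of stationary strategies of P1 and P2 are denoted by $F$ and $G$.

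**Assumption 1** *There is a state $0$ such that each player has a strategy under which $0$ is visited with probability one, whatever the initial state and the other player's strategy.*

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, and a dot for the inner product. Let $\Delta^{SAB}$ and $\Delta^{SB}$ be the sets of probability vectors on $\mathcal S\times\mathcal A\times\mathcal B$ and $\mathcal S\times\mathcal B$, and put $(Yx)(s,b)=\sum_a x(s,a,b)$. Let $e_t\in\Delta^{SAB}$ be the unit mass at $(s_t,a_t,b_t)$, and let $\bar e_t=\frac1t\sum_{k=1}^t e_k$. P1's average reward and P2's state-action frequencies are
$$\hat r_t=r\cdot\bar e_t,\qquad y_t=Y\bar e_t .$$
For $w\in\mathbb R^{\mathcal S}$, define the array $Pw$ by $(Pw)(s,a,b)=\sum_{s'}P(s'|s,a,b)w(s')$.

For each $g\in G$, fix a stationary best response $f(g)$ for the average reward from state $0$, and call that reward $r^{BR}(g)$. The selection $g\mapsto f(g)$ is arbitrary. Let $\pi_g$ be the Cesàro limit of the state distributions of the Markov chain started at $0$ under $(f(g),g)$, and set
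$$x_g(s,a,b)=\pi_g(s)\,f(g)(a|s)\,g(b|s). \tag{2.1}$$
Then $r\cdot x_g=r^{BR}(g)$. Since $\pi_g$ is an invariant distribution of this chain,
$$x_g\cdot Pw=\pi_g\cdot w\qquad\text{for all } w\in\mathbb R^{\mathcal S}. \tag{2.2}$$

### 2.2 Matrix Games and Reachability

An array $Q=(Q(s,a,b))$ defines one matrix game at each state, with P1 maximizing. Let $\operatorname{val}Q\in\mathbb R^{\mathcal S}$ be the vector of their values. The minimax theorem provides a *saddle point* $(p,g)\in F\times G$, meaning that
$$\sum_a p(a|s)Q(s,a,b')\ \ge\ (\operatorname{val}Q)(s)\ \ge\ \sum_b g(b|s)Q(s,a',b)\qquad\text{for all } s,a',b'. \tag{2.3}$$
We shall freely use the elementary bounds $\|\operatorname{val}Q-\operatorname{val}Q'\|\le\|Q-Q'\|$ and $\|Pw\|\le\|w\|$.

Assumption 1 enters only through the next lemma, which bounds the span $\operatorname{sp}(w)=\max w-\min w$. The first half of its proof is a standard maximum principle (cf. Akian et al., 2015, Section 4).

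**Lemma 2.1** *Under Assumption 1 there is a constant $K$ such that*
$$\operatorname{sp}(w)\le K\,\|w-\operatorname{val}Pw\|\qquad\text{for all } w\in\mathbb R^{\mathcal S}.$$

**Proof:** Suppose first that $w=\operatorname{val}Pw$, and let $(p,g)$ be a saddle point of $Pw$. If P1 uses $p$ at a state where $w$ is maximal, then by (2.3) the expected value of $w$ at the next state is at least $\max w$, whatever P2 does. So under $p$, a play that starts among the maximizers of $w$ almost surely stays among them. Since P2 can force a visit to $0$, we get $w(0)=\max w$. Exchanging the roles of the players gives $w(0)=\min w$. Hence $w$ is constant.

The lemma is trivial if there is only one state. Otherwise, the continuous function $\|w-\operatorname{val}Pw\|$ is positive on the compact set $\{w:\min w=0,\ \max w=1\}$. Let $1/K$ be its minimum there. The inequality extends from this set to all $w$, because both sides are positively homogeneous and are unchanged when a constant is added to $w$. ∎

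## 3 Attainability of the Convex Bayes Envelope

### 3.1 The Envelope

The following definitions are those of Mannor and Shimkin (2003), written in our notation.

**Definition 3.1** *A function $h:\Delta^{SB}\to\mathbb R$ is* attainable *if P1 has a strategy such that, for every $\epsilon>0$,*
$$\Pr\Big\{\sup_{t\ge T}\big(h(y_t)-\hat r_t\big)>\epsilon\Big\}\longrightarrow0\qquad\text{as } T\to\infty,$$
*uniformly over P2's strategies and the initial states.*

In other words, $\liminf_t(\hat r_t-h(y_t))\ge0$ almost surely, at a uniform rate.

The dynamics-based EBE is
$$r^*(y)=\inf\{r^{BR}(g): g\in G,\ Yx_g=y\},$$
with $\inf\emptyset=\infty$. Its lower convex hull is finite precisely on $D=\operatorname{co}\{Yx_g:g\in G\}$. The dynamics-based CBE, $r^c$, is a continuous function on $\Delta^{SB}$ that agrees on $D$ with the closure of this hull. The continuous extension outside $D$ is arbitrary.

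Thus $r^c$ is convex on $D$, and $r^c(Yx_g)\le r^*(Yx_g)\le r\cdot x_g$. Consequently,
$$r^c(Yx)\le r\cdot x\qquad\text{for all } x\in\operatorname{co}\{x_g:g\in G\}. \tag{3.1}$$
Continuity and (3.1) are the only properties of $r^c$ that we use.

**Theorem 3.1** *(Mannor and Shimkin, 2003) Under Assumption 1, P1 can attain $r^c$.*

### 3.2 The Strategy

Let $\delta_t=t^{-1/2}$. P1 maintains an array $Z_t\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal B}$ and a vector $V_t\in\mathbb R^{\mathcal S}$, starting from $Z_0=0$ and $V_0=0$. At stage $t$ he selects, by some fixed rule, a saddle point $(p_t,g_t)$ of
$$Q_t=Z_{t-1}+PV_{t-1}.$$
He draws $a_t$ from $p_t(\cdot|s_t)$, and then updates
$$V_t=\frac{\operatorname{val}Q_t}{1+\delta_t},\qquad Z_t=Z_{t-1}+x_{g_t}-e_t. \tag{3.2}$$

The strategy $g_t$ is not a forecast of P2's play. It serves only to select the target $x_{g_t}$. With $\bar x_t=\frac1t\sum_{k=1}^t x_{g_k}$ we have
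$$Z_t/t=\bar x_t-\bar e_t. \tag{3.3}$$
Since (3.1) applies to $\bar x_t$, our task is to show that $Z_t/t$ tends to zero.

### 3.3 Analysis of the Strategy

We first record three bounds on the vectors $V_t$.

**Lemma 3.2** *Along every play, and for all $t\ge1$:*

*(i)* $\|V_t\|\le t^{3/2}$.

*(ii)* $\|V_t-V_{t-1}\|\le2\sqrt t$.

*(iii)* $\operatorname{sp}(V_t)\le3Kt$.

**Proof:** By (3.2), $\|Z_t-Z_{t-1}\|\le1$, and so $\|Z_t\|\le t$. Parts (i) and (ii) hold at $t=1$ because $V_1=0$. Let $t\ge2$, and assume both at $t-1$. Then
$$(1+\delta_t)\|V_t\|\le\|Z_{t-1}\|+\|V_{t-1}\|\le t+t^{3/2}=(1+\delta_t)\,t^{3/2},$$
which is (i). Next,
$$(1+\delta_t)(V_t-V_{t-1})=\operatorname{val}Q_t-\operatorname{val}Q_{t-1}+(\delta_{t-1}-\delta_t)V_{t-1}.$$
Here $\|Q_t-Q_{t-1}\|\le1+2\sqrt t$ and $0\le\delta_{t-1}-\delta_t\le\frac12(t-1)^{-3/2}$. The right side therefore has norm at most $2+2\sqrt t=(1+\delta_t)\,2\sqrt t$, which gives (ii).

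Finally, $V_t=\operatorname{val}Q_t-\delta_tV_t$, so
$$\|V_t-\operatorname{val}PV_t\|\le\|Z_{t-1}\|+\|V_{t-1}-V_t\|+\delta_t\|V_t\|\le(t-1)+2\sqrt t+t\le3t.$$
Lemma 2.1 now gives (iii). ∎

**Proof of Theorem 3.1:** Fix an initial state and a strategy of P2. Let $E_t$ denote expectation given the history up to and including $s_t$. This history determines $Z_{t-1}$, $V_{t-1}$, $V_t$, $p_t$ and $g_t$.

We apply one side of (2.3) to the target and the other to the actual play. By (2.1) and the right inequality in (2.3), $x_{g_t}\cdot Q_t\le(1+\delta_t)\,\pi_{g_t}\cdot V_t$. Using (2.2) and Lemma 3.2(ii), we obtain
$$Z_{t-1}\cdot x_{g_t}\ \le\ \delta_t\,\pi_{g_t}\cdot V_t+\pi_{g_t}\cdot(V_t-V_{t-1})\ \le\ \delta_t\max V_t+2\sqrt t. \tag{3.4}$$
The left inequality in (2.3) gives
$$E_t\big[Z_{t-1}\cdot e_t+V_{t-1}(s_{t+1})\big]=E_t\big[Q_t(s_t,a_t,b_t)\big]\ge(1+\delta_t)V_t(s_t).$$
After two uses of Lemma 3.2(ii), this yields
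$$E_t[Z_{t-1}\cdot e_t]\ \ge\ \delta_t\min V_t-4\sqrt t-E_t\big[V_t(s_{t+1})-V_{t-1}(s_t)\big]. \tag{3.5}$$
Subtract (3.5) from (3.4) and apply Lemma 3.2(iii):
$$E_t\big[Z_{t-1}\cdot(x_{g_t}-e_t)\big]\le(3K+6)\sqrt t+E_t\big[V_t(s_{t+1})-V_{t-1}(s_t)\big]. \tag{3.6}$$

Since $x_{g_t}$ and $e_t$ are probability vectors,
$$\|Z_t\|_2^2\le\|Z_{t-1}\|_2^2+2Z_{t-1}\cdot(x_{g_t}-e_t)+2.$$
Take expectations and sum over $t\le T$. The last term of (3.6) telescopes, and Lemma 3.2(i) gives
$$E\|Z_T\|_2^2\le2T+(6K+12)T^{3/2}+2E\big[V_T(s_{T+1})\big]\le C\,T^{3/2}, \tag{3.7}$$
where $C=6K+16$.

It remains to pass from (3.7) to Definition 3.1. Fix $\epsilon>0$. The function $\phi(x)=r^c(Yx)-r\cdot x$ is uniformly continuous on $\Delta^{SAB}$, and $\phi(\bar x_t)\le0$ by (3.1). In view of (3.3), there is an $\eta>0$, depending only on $\phi$ and $\epsilon$, such that
$$\|Z_t\|\le2\eta t\quad\Longrightarrow\quad r^c(y_t)-\hat r_t=\phi(\bar e_t)\le\epsilon .$$
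If $n\ge15/\eta$ and $n^4\le t<(n+1)^4$, then $\|Z_t-Z_{n^4}\|\le15n^3\le\eta t$. Hence, for every integer $N\ge15/\eta$, Chebyshev's inequality and (3.7) give
$$\Pr\Big\{\sup_{t\ge N^4}\big(r^c(y_t)-\hat r_t\big)>\epsilon\Big\}\le\sum_{n\ge N}\Pr\big\{\|Z_{n^4}\|>\eta n^4\big\}\le\frac{C}{\eta^2}\sum_{n\ge N}\frac1{n^2}.$$
This bound tends to zero as $N\to\infty$, and it depends on neither P2's strategy nor the initial state. ∎

**Remark 1:** The strategy never evaluates the envelope. A stage requires one matrix game per state and the computation of one vector $x_g$. The same strategy therefore attains every continuous function that satisfies (3.1). This covers all choices of the extension outside $D$, as well as the lower, state-based CBE of Mannor and Shimkin (2003).

**Remark 2:** The original proof gives no explicit rate under Assumption 1. By (3.3) and (3.7), the root-mean-square distance from $\bar e_t$ to $\operatorname{co}\{x_g:g\in G\}$ is at most $\sqrt C\,t^{-1/4}$. When $r^c$ is Lipschitz, the expected positive part of $r^c(y_t)-\hat r_t$ is therefore $O(t^{-1/4})$.

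**Remark 3:** The sufficient condition for approachability that the original proof quotes follows from the same calculation. Let $m(s,a,b)$ be a vector reward. Suppose that, for each $g\in G$, a closed convex set $H$ meets the closed convex hull of the long-run expected average rewards, from state $0$, of the pairs $(f,g)$ with $f\in F$. Choose $x_g$ in the closed convex hull of the limiting frequency vectors of these pairs, with mean reward in $H$. This vector has the form $\mu(s,a)g(b|s)$, and it satisfies (2.2) with $\pi_g$ its state marginal. Nothing else about $x_g$ was used to show that $Z_t/t\to0$. Hence the average vector reward approaches $H$ almost surely, at a uniform rate.

## 4 Conclusion and Open Questions

The CBE is attained by the two recursions in (3.2). The saddle point inequalities compare the target with the actual play, reachability bounds the span of $V_t$, and discounting makes $V_t$ vary slowly enough for the effect of the transitions to telescope.

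The choice $\delta_t=t^{-1/2}$ was made to keep the estimates short, and we do not claim that the resulting rate is optimal. When state $0$ is recurrent under all strategies, the order $t^{-1/2}$ is possible (Shimkin and Shwartz, 1993). We do not know whether this remains so under Assumption 1 alone. The strategy also requires knowledge of $P$, and it would be useful to have an equally simple version that works from observed transitions.
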